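# The Cost of a Noiseless Predictor in Runge–Kutta Sampling for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The RK-2 sampler for diffusion models takes a deterministic Heun step and then adds noise, so its second score query receives no fresh noise. We study what this costs when the learned score and its Jacobian are accurate in mean square. Consider any Gaussian-smoothed target with finite second moment and Lipschitz scores in dimension $d\ge2$, and $N$ sufficiently short steps over a horizon $T$. We construct a smooth estimate, with arbitrarily small score error and Jacobian error $\epsilon_J$, for which the squared Hellinger error is $\Omega(\min\{1,\epsilon_J^2T^2/N\})$. The same holds with the classical fourth-order Runge–Kutta step. For RK-2 with uniform steps we prove an upper bound that matches this when $\epsilon_J^2\ge d$, apart from initialization, score and second-moment terms. In that regime, on the standard Gaussian with small score error, Hellinger distance $\epsilon$ takes $\Theta(\epsilon_J^2T^2/\epsilon^2)$ steps of RK-2 in the worst case, against $\tilde O(Td^{1/4}/\sqrt\epsilon)$ for SDE-DPM-2. In KL divergence, accuracy of finitely many derivatives does not suffice. For $d\ge4m$ and $N\ge10T$, there is a two-component Gaussian mixture with second moment $d+1$ on which RK-2 has KL error $\Omega(N/T)$, although the score and its first $m$ derivatives are arbitrarily accurate.

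## 1 Introduction

Diffusion models generate samples by discretizing a reverse stochastic differential equation (SDE) whose drift contains a learned score. For first-order methods such as the Exponential Integrator (EI), mean-square score accuracy gives convergence in KL divergence (Chen et al., 2023; Benton et al., 2024).

There are two common ways to raise the order. Multistep methods such as SDE-DPM-2 (Lu et al., 2022) reuse earlier score evaluations. Runge–Kutta methods make new evaluations at predicted points, as in the stochastic sampler of Karras et al. (2022).

Anonymous (n.d.) compares the two, assuming that the first-order Taylor expansion of the score estimate is $L^2$-accurate. That paper states complexities of $\tilde O(1/\epsilon_0)$ for SDE-DPM-2 and $\tilde O(1/\epsilon_0^2)$ for RK-2, and attributes the gap to the discretized linear drift. Both statements are upper bounds. They leave open whether the RK-2 rate can be improved and whether Jacobian accuracy is needed.

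The closest earlier example is due to Li et al. (2024), who show that $L^2$ accuracy is insufficient for a deterministic sampler by rounding its output to a lattice. We borrow the rounding idea. Wang & Zhang (2026) also note that rounding puts queries on a null set, where errors cost nothing in $L^2$. Accelerated samplers have avoided this difficulty by clipping (Li & Cai, 2024), by querying at noised points (Jain & Yin, 2027), or by assuming a Lipschitz estimate (Zhang et al., 2025). Our question concerns an unmodified stochastic sampler when derivatives are accurate too.

Other lower bounds treat general query complexity (Xun & Price, 2026; Wang & Zhang, 2026), strong order with exact scores (Jiao et al., 2026), and Wasserstein divergence caused by tail errors (Zhou, 2026). To our knowledge, none determines the effect of Jacobian error on these samplers.

**Our Contributions**

1. For smoothed targets with Lipschitz scores, $d\ge2$ and short steps, Jacobian error forces a first-order error on a class of samplers with a noiseless predictor. The class includes a fourth-order method and allows nonuniform steps (Theorem 3.1).
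2. For RK-2 with uniform steps, this dependence on the Jacobian error is sharp in Hellinger distance. The upper bound needs no Lipschitz assumption (Theorem 3.2). On the standard Gaussian we obtain a separation from SDE-DPM-2 (Corollary 3.3).
3. For $d\ge4$, the KL bound for RK-2 in Corollary 3.3 of Anonymous (n.d.) is false, already for the standard Gaussian. For $d\ge4m$, accuracy of $m$ derivatives gives no KL convergence guarantee uniform over targets with bounded second moment (Theorem 3.4).

Section 2 defines the samplers, Section 3 states the results and Section 4 outlines the arguments. Section 5 treats the variance exploding case and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminary

### 2.1 Forward and backward processes

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dW_t$, with marginals $p_t$ and scores $S_t=\nabla\log p_t$. Its time reversal has drift $f^*_t(x)=x+2S_t(x)$ at forward time $t$. We write $s_t$ for the estimate and $\delta_t=s_t-S_t$ for its error.

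Let $\gamma_d=\mathcal N(0,I_d)$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $H^2\le\mathrm{KL}$ and $H^2\le2\,\mathrm{TV}$. The norm $\|\cdot\|$ is the Frobenius norm. The symbol $x^{(1)}$ denotes the first coordinate of $x$, and $\mathbf i$ is the first coordinate vector.

### 2.2 Discretization of the backward process

Let $h=T/N$, $\tau_k=T-kh$ and $f_k(x)=x+2s_{\tau_k}(x)$. The variables $x_0,z_0,z_1,\dots$ are independent with law $\gamma_d$, and $\hat q$ is the law of $x_N$.

**The RK-2 scheme** is

$$y_k=x_k+hf_k(x_k),\qquad x_{k+1}=x_k+\tfrac h2\big(f_k(x_k)+f_{k+1}(y_k)\big)+\sqrt{2h}\,z_k. \tag{1}$$

**The SDE-DPM-2 scheme**, with $b=2(e^h-1-h)/h$, is

$$x_{k+1}=e^hx_k+2(e^h-1)s_{\tau_k}(x_k)+b\big(s_{\tau_k}(x_k)-s_{\tau_{k-1}}(x_{k-1})\big)+\sqrt{e^{2h}-1}\,z_k .$$

The difference term is omitted when $k=0$.

**A staged sampler** starts from any $x_0$ with a density and makes at least two queries per step. It sets $y_{k,1}=x_k$ and

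$$y_{k,i}=\alpha_{k,i}x_k+\sum_{j<i}\beta_{k,ij}\,s_{\tau_{k,j}}(y_{k,j}),\qquad 
x_{k+1}=\alpha_kx_k+\sum_jb_{k,j}\,s_{\tau_{k,j}}(y_{k,j})+\varsigma_kz_k. \tag{2}$$

All query times lie in $[0,T]$, and the times $\tau_{k,1}$ are distinct. We require $\alpha_k,\alpha_{k,2},\beta_{k,21},\varsigma_k>0$, and $b_{k,j}>0$ for $j\ge2$. The *predictor length* is $\eta_k=\beta_{k,21}/\alpha_{k,2}$.

RK-2 is a staged sampler with $\eta_k=2h/(1+h)$. More generally, a Heun, midpoint, Ralston or classical fourth-order step of length $h_k\le1$, followed by noise, has the form (2) with $h_k/2\le\eta_k\le2h_k$.

## 3 Main Results

**Assumption 1.** $p_0=\mu*\mathcal N(0,\sigma_0^2I_d)$ for a probability measure $\mu$ and some $\sigma_0\in(0,1]$, and $M_2=\mathbb E_{p_0}|x|^2<\infty$.

**Assumption 2.** Each $s_{\tau_k}$ is $C^1$, and

$$\frac1{N+1}\sum_{k=0}^N\mathbb E_{p_{\tau_k}}|\delta_{\tau_k}|^2\le\epsilon_s^2,\qquad \frac1{N+1}\sum_{k=0}^N\mathbb E_{p_{\tau_k}}\|\nabla\delta_{\tau_k}\|^2\le\epsilon_J^2 .$$

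**Remark.** Assumption 1 covers finite mixtures of nondegenerate Gaussians, and early stopping of any law with finite second moment. The Taylor assumption of Anonymous (n.d.) requires, for all $t_k\in[(k-1)h,kh]$,

$$\frac1N\sum_{k=1}^N\mathbb E\big|\delta_{kh}+(t_k-kh)\,\partial_t\delta_{kh}+\nabla\delta_{kh}\,(X_{t_k}-X_{kh})\big|^2\le\epsilon_0^2, \tag{3}$$

with the error fields evaluated at $X_{kh}$. Under Assumption 1 and $h\le\sigma_0^2/4$, Tweedie's formula gives

$$\operatorname{Cov}(X_{(k-1)h}\mid X_{kh})=(e^{2h}-1)\big(I+(1-e^{-2h})\nabla S_{kh}\big)\succeq hI.$$

Taking $t_k$ at each endpoint, (3) therefore implies $\epsilon_s^2+h\epsilon_J^2\lesssim\epsilon_0^2$, except that it omits the query at time $0$.

### 3.1 Lower bound for staged samplers

**Theorem 3.1.** *Let $d\ge2$, let Assumption 1 hold, and let $S_t$ be $L$-Lipschitz for $t\in[0,T]$. Fix a staged sampler with $\eta_kL\le1/2$ for all $k$, and fix $\epsilon_s,\epsilon_J>0$. There is a smooth estimate with*

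$$\mathbb E_{p_t}|\delta_t|^2\le\epsilon_s^2,\qquad \mathbb E_{p_t}\|\nabla\delta_t\|^2\le\epsilon_J^2\qquad\text{for every }t\in[0,T],$$

*such that, for an absolute constant $c>0$,*

$$\min\{\mathrm{TV}(p_0,\hat q),\,H^2(p_0,\hat q)\}\ \ge\ 1-\exp\Big(-c\sum_{k=0}^{N-1}\min\{1,\eta_k^2\epsilon_J^2\}\Big).$$

**Remark.** Since $\sum h_k^2\ge T^2/N$, each of the four methods named above has error $\Omega(\min\{1,\epsilon_J^2T^2/N\})$ for every schedule with $h_k\le\min\{1,1/(4L)\}$.

### 3.2 Upper bound for RK-2

**Theorem 3.2.** *Under Assumptions 1 and 2, with $T\ge1$, RK-2 satisfies*

$$H^2(p_0,\hat q)\le C(\sigma_0)\Big[\mathrm{KL}(p_T\|\gamma_d)+T\epsilon_s^2+\frac{(d+\epsilon_J^2)T^2}N+\frac{M_2T^3}{N^2}\Big].$$

**Remark.** The estimation terms add up to $T(\epsilon_s^2+h\epsilon_J^2)$. Thus (3) puts the right weight $h$ on the Jacobian for Hellinger distance. By Theorem 3.1, this weight cannot be replaced by $o(h)$.

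**Corollary 3.3.** *Let $p_0=\gamma_d$, $d\ge2$, $T\ge1$ and $\epsilon_J^2\ge d$. Let $0<\epsilon\le c$ and $0<T\epsilon_s^2\le c\epsilon^2$, for a small absolute constant $c$. Consider the least $N\ge3T$ for which $H(p_0,\hat q)\le\epsilon$ for every estimate satisfying Assumption 2. It is $\Theta(\epsilon_J^2T^2/\epsilon^2)$ for RK-2 and $\tilde O(Td^{1/4}/\sqrt\epsilon)$ for SDE-DPM-2.*

### 3.3 Failure in KL divergence

**Theorem 3.4.** *The following statements hold for RK-2, with an absolute constant $c>0$.*

*(a) Let $d\ge4$ and $p_0=\gamma_d$. Suppose $0<T\epsilon_0^2\le c$ and $h\le c/\log^2(1/(T\epsilon_0^2))$. There is a smooth estimate satisfying (3), and Assumption 2 with $\epsilon_s^2+h\epsilon_J^2\le\epsilon_0^2$, for which*

$$\mathrm{KL}(p_0\|\hat q)\ge\frac{c\,N\epsilon_0^2}{\log(1/(T\epsilon_0^2))}.$$

*(b) Let $m\ge1$, $d\ge4m$, $h\le1/10$ and $\epsilon>0$. There are a mixture $p_0$ of two Gaussians with identity covariances and $M_2=d+1$, and a smooth estimate, such that*

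$$\sup_{t\in[0,T]}\sum_{i=0}^m\mathbb E_{p_t}\|\nabla^i\delta_t\|^2\le\epsilon^2,\qquad \mathrm{KL}(p_0\|\hat q)\ge\frac N{1000\,T}.$$

**Remark.** For $\gamma_d$, both smoothness constants in Anonymous (n.d.) vanish. Its Corollary 3.3 takes $T=\log(2d/\epsilon_0^2)$ and $N\asymp dT^2/\epsilon_0^2$, and asserts KL error $\tilde O(\epsilon_0^2)$. For small $\epsilon_0$, part (a) gives $\Omega(dT)$ at these parameters.

## 4 Proof Sketch

### 4.1 Steering the predictor

A small, rapidly oscillating error in the first query can round the predictor onto a lattice. Rounding a fraction $\theta$ of the mass costs $O(\theta/h^2)$ in squared Jacobian error, and arbitrarily little in score error. If two coordinates are rounded, the predictor lands on a set of zero Sobolev capacity. On such a set the estimate can be huge at negligible cost in both norms. Each step can therefore eject mass of order $h^2\epsilon_J^2$.

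A large KL divergence requires emptying a region almost completely. Smooth coordinatewise rounding cannot do this at bounded cost. We instead use a smooth version of the projection of Federer & Fleming (1960) onto the two-dimensional faces of a cubical grid in $\mathbb R^4$. Its singularities have codimension three, so its energy is finite. Its image has codimension two, so its capacity is zero.

### 4.2 Limiting the steering

Conversely, a map $z\mapsto z+v(z)$ increases Gaussian density by at most a constant factor once a set of mass $O(\mathbb E|v|^2+\mathbb E\|\nabla v\|^2)$ is discarded (Lemma A.5). The constants do not depend on $d$. The delicate point is injectivity, which follows from the Gaussian Lusin–Lipschitz inequality of Ambrosio et al. (2018). Applying the lemma within each Gaussian component of $p_t$ controls the second query.

## 5 Discussion of VE-SDEs

The proof of Theorem 3.1 uses only that each $p_t$ is a Gaussian convolution with Lipschitz score, and that $t\mapsto p_t$ is continuous in $W_2$. It therefore holds for the forward process $dX_t=\sqrt2\,dW_t$, where RK-2 has $\eta_k=2h$. This process has no linear drift, so integrating that drift exactly does not remove the obstruction.

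## 6 Conclusion and Discussion

With $\epsilon_J^2\asymp d$, the rate $dT^2/N$ is sharp for RK-2 in squared Hellinger distance, and the corresponding KL guarantee fails for $d\ge4$. Our estimates are adversarial, depend on the step sizes and use exact arithmetic. We do not claim that training produces them. The lower bounds do not cover samplers that clip their updates or add noise to the predictor. The KL question for $d\le3$ is left open.

## A Useful Lemmas

"Periodic" means $\mathbb Z^n$-periodic. Integrals, measures and Sobolev norms of periodic objects are taken over one cell. The map $\Pi$ projects onto the first $n$ coordinates. Fix a smooth $\xi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Lemma A.1.** *Let $g\ge0$ be bounded, measurable and periodic.*

*(i) If $\phi\in L^1(\mathbb R^n)$, then $\int_{\mathbb R^n}\phi(u)g(u/\ell)\,du\to\int_{\mathbb R^n}\phi\cdot\int g$ as $\ell\to0$.*

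*(ii) If the law of $X$ is a convolution with $\mathcal N(0,\sigma^2I)$, then $\mathbb Eg(\Pi X/\lambda)\le(1+\lambda/\sigma)^n\int g$.*

*Proof.* Part (i) holds for indicators of boxes, whose span is dense in $L^1$. For (ii), a unimodal density $\phi$ on $\mathbb R$ satisfies $\sum_{j\in\mathbb Z}\phi(x+j)\le1+\max\phi$. Apply this to each Gaussian coordinate. ∎

**Lemma A.2.** *For $m\ge1$ there are smooth periodic functions $\chi_\nu:\mathbb R^{2m}\to[0,1]$, $\nu\ge1$, equal to $1$ on $\mathbb Z^{2m}$ and supported within distance $e^{-\nu}$ of it, with $\|\chi_\nu\|_{W^{m,2}}\to0$ as $\nu\to\infty$.*

*Proof.* On the cell centered at $0$, use the logarithmic cutoff $\chi_\nu(w)=\xi(3+\nu^{-1}\log|w|)$. For $1\le i\le m$, its $i$-th derivative is supported on $e^{-2\nu}\le|w|\le e^{-\nu}$ and is bounded by $C\nu^{-1}|w|^{-i}$. Its squared integral is $O(1/\nu)$. ∎

**Lemma A.3.** *Let $n=4m$, and let $\Sigma\subset\mathbb R^n$ be the set of points with at least $2m$ integer coordinates. For $\rho\in(0,1)$ there is a smooth periodic map $\Phi_\rho:\mathbb R^n\to[-\frac12,\frac12]^n$ with $\|\Phi_\rho\|_{W^{m,2}}\le C_m$, such that $w+\Phi_\rho(w)\in\Sigma$ outside a periodic set $B_\rho$ of measure at most $n\rho$.*

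*Proof.* Put $j=2m$ and $c_i=\cos^2(\pi w_i)+\rho^2$. Order these numbers as $c_{(1)}\ge\dots\ge c_{(n)}$ and set $q=\sqrt{c_{(j)}}$. Let $E_l$ be the $l$-th elementary symmetric polynomial in the $c_i$, and let $Q=E_{j-1}/E_j$. Since

$$c_{(1)}\cdots c_{(l)}\le E_l\le2^nc_{(1)}\cdots c_{(l)},$$

we have $2^{-n}\le q^2Q\le2^n$. Write $\langle u\rangle$ for $u$ minus its nearest integer, and define

$$\Phi_{\rho,i}(w)=-\langle w_i\rangle\Big[1-\xi\big(2^{n+2}Q(w)\cos^2(\pi w_i)\big)\Big].$$

The bracket vanishes near the jumps of $\langle w_i\rangle$, so the map is smooth.

Let $B_\rho=\{\min_i|\cos\pi w_i|<\rho\}$, which has measure at most $n\rho$. Outside it, every index with $c_i\ge q^2$ has $\cos^2(\pi w_i)\ge q^2/2$, so its bracket equals $1$. There are at least $j$ such indices. Hence $w+\Phi_\rho(w)\in\Sigma$.

For $0\le r\le m$, the $r$-th derivative of $c_i$ is bounded by $C\max\{c_i,q^2\}q^{-r}$. For any index set $I$ of size $l\le j$,

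$$\prod_{i\in I}\max\{c_i,q^2\}\le c_{(1)}\cdots c_{(l)}\le E_l.$$

Thus $\|\nabla^rE_l\|\le CE_lq^{-r}$, and the quotient rule gives $\|\nabla^rQ\|\le Cq^{-2-r}$. Where a derivative of $\xi$ contributes, $|\cos\pi w_i|\le q$, so the $r$-th derivative of $\cos^2(\pi w_i)$ is $O(q^{2-r})$. The chain rule now gives $\|\nabla^r\Phi_\rho\|\le Cq^{-r}$.

Finally, $q<u$ forces $|\cos\pi w_i|<u$ for at least $2m+1$ indices. This has measure at most $2^nu^{2m+1}$. Therefore $\int q^{-2m}\le C_m$, uniformly in $\rho$. ∎

The next lemma is a form of the inequality of Ambrosio et al. (2018). We include a proof following their semigroup decomposition. In Lemmas A.4 and A.5, $Z\sim\gamma_d$, expectations are under $\gamma_d$, and constants are absolute.

**Lemma A.4.** *If $F:\mathbb R^d\to\mathbb R^d$ is $C^1$ and $F,\nabla F\in L^2(\gamma_d)$, there is a Borel function $g:\mathbb R^d\to[0,\infty]$ with $\mathbb Eg^2\le C\,\mathbb E\|\nabla F\|^2$ and*

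$$|F(x)-F(y)|\le|x-y|\,\big(g(x)+g(y)\big)\qquad\text{for all }x\ne y.$$

*Proof.* Let $P_u$ be the Ornstein–Uhlenbeck semigroup, and set

$$g_1^2=\int_0^\infty|\partial_uP_uF|^2du,\qquad g_2=\Big(\sup_{u>0}P_u\|\nabla F\|^{3/2}\Big)^{2/3}.$$

The Hermite expansion gives $\mathbb Eg_1^2=\frac12\mathbb E\|\nabla F\|^2$. The maximal theorem of Stein (1970) states that, for $p>1$, $\|\sup_uP_u|\phi|\|_{L^p}\le C_p\|\phi\|_{L^p}$ and $P_u\phi\to\phi$ almost everywhere as $u\to0$. With $p=4/3$ it gives $\mathbb Eg_2^2\le C\,\mathbb E\|\nabla F\|^2$.

Take $u=|x-y|^2$. Wherever $P_rF\to F$ as $r\to0$, Cauchy–Schwarz gives $|F-P_uF|\le\sqrt u\,g_1$. For $w$ on the segment $[x,y]$, Hölder's inequality applied to the Gaussian likelihood ratio gives

$$\|\nabla P_uF(w)\|\le P_u\|\nabla F\|(w)\le\exp\Big(\frac{|w-x|^2}{e^{2u}-1}\Big)g_2(x)\le\sqrt e\,g_2(x).$$

Take $g=g_1+\sqrt e\,g_2$, with $g=\infty$ on the exceptional null set. ∎

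**Lemma A.5.** *Let $v:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $D=\mathbb E(|v|^2+\|\nabla v\|^2)<\infty$. There is a Borel set $G$ with $\gamma_d(G^c)\le CD$ such that, for every Borel $\phi\ge0$,*

$$\mathbb E\big[\phi(Z+v(Z))\,1_G(Z)\big]\le e^2\,\mathbb E\phi(Z).$$

*Proof.* Put $V(z)=\langle z,v(z)\rangle-\operatorname{div}v(z)$. Gaussian integration by parts gives $\mathbb EV^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}((\nabla v)^2)\le D$. Take $g$ from Lemma A.4 for $v$, and let

$$G=\{g\le\tfrac14,\ |v|\le1,\ \|\nabla v\|\le\tfrac12,\ |V|\le1\}.$$

Markov's inequality bounds $\gamma_d(G^c)$. The map $z\mapsto z+v(z)$ is injective on $G$, because $v$ is $\frac12$-Lipschitz there. On $G$, the power series of the logarithm gives $\log\det(I+\nabla v)\ge\operatorname{div}v-\|\nabla v\|^2$. Hence the change-of-variables factor (cf. Ramer, 1974) satisfies

$$\frac{\gamma_d(z+v)\det(I+\nabla v)}{\gamma_d(z)}\ge\exp\big(-V-\tfrac12|v|^2-\|\nabla v\|^2\big)\ge e^{-2}.$$

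The area formula on $G$ completes the proof. ∎

The following stopping argument is standard.

**Lemma A.6.** *Let $P,Q$ be laws of $(x_0,\dots,x_N)$ with the same initial law. Let $D_k$ be the KL divergence from the conditional law of $x_{k+1}$ given the past under $P$ to that under $Q$. Then $H^2(P,Q)\le15\,\mathbb E_P\min\{1,\sum_kD_k\}$.*

*Proof.* Call the expectation $\beta$. Stop at the first $k$ with $\sum_{j\le k}D_j>1$, and let $E$ be the event that stopping occurs. Let $Q'$ use the kernels of $Q$ before that step and those of $P$ from then on. Then $\mathrm{KL}(P\|Q')\le\beta$ and $P(E)\le\beta$, so

$$\sqrt{Q'(E)}\le\sqrt{P(E)}+H(P,Q')\le2\sqrt\beta.$$

Since $Q=Q'$ outside $E$, we have $H^2(Q,Q')\le8\beta$. The triangle inequality and $(1+\sqrt8)^2<15$ finish the proof. ∎

Under Assumption 1, write $X_t=e^{-t}a+\sigma_tZ_t$. Here $a\sim\mu$, $\sigma_t^2=1-(1-\sigma_0^2)e^{-2t}$, and each $Z_t\sim\gamma_d$ is independent of $a$. Let $\hat z_t$ and $A_t$ be the conditional mean and covariance of $Z_t$ given $X_t$. Then

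$$S_t=-\hat z_t/\sigma_t,\qquad\nabla S_t=(A_t-I)/\sigma_t^2.$$

From here on, $\lesssim$ allows constants depending on $\sigma_0$. Parts (i) and (ii) below adapt arguments of Benton et al. (2024) and Conforti et al. (2025).

**Lemma A.7.** *Let $T\ge1$ and $hd\le c(\sigma_0)$, for a sufficiently small $c(\sigma_0)\le1/2$. Put $X_k'=e^{-\tau_{k+1}}a+\sigma_{\tau_{k+1}}Z_{\tau_k}$. Then:*

*(i) $h\sum_{k=0}^N\mathbb E\|A_{u+\tau_k}\|^2\lesssim dT$ for every $u\ge0$, and $\int_0^T\mathbb E\|A_t\|^2dt\lesssim dT$.*

*(ii) $\sum_{k<N}\int_{\tau_{k+1}}^{\tau_k}\mathbb E|f_t^*(X_t)-f^*_{\tau_k}(X_{\tau_k})|^2dt\lesssim hdT+h^2M_2T$.*

*(iii) $h\sum_{k<N}\mathbb E|S_{\tau_{k+1}}(X_k')-S_{\tau_k}(X_{\tau_k})|^2\lesssim hdT$.*

*Proof.* (i) Let $\lambda_k$ be the precision $e^{-2t}/\sigma_t^2$ at $t=u+\tau_k$, and put $\lambda_{N+1}=(1+h)\lambda_N$. Then $\kappa_k=\lambda_{k+1}/\lambda_k-1\asymp h$. Let $R_k\le d/\lambda_k$ be the minimum mean-square error in estimating $a$ at precision $\lambda_k$.

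Raising the precision to $\lambda_{k+1}$ amounts to adding an independent observation of precision $\kappa_k\lambda_k$. With $A=A_{u+\tau_k}$, the best linear use of this observation shows that

$$\lambda_k(R_k-R_{k+1})\ge\kappa_k\,\mathbb E\operatorname{tr}\big[A^2(I+\kappa_kA)^{-1}\big]\ge\tfrac12\kappa_k\,\mathbb E\big[\|A\|^21_{\operatorname{tr}A\le2d}\big].$$

Summation by parts bounds the sum of the left sides by $d+d\sum\kappa_k\lesssim dT$. On the complementary event, $\|A\|^2\le4(\operatorname{tr}A-d)_+^2$. By Jensen's inequality, this has expectation at most $4\,\mathbb E(|Z|^2-d)^2=8d$. This proves the first bound. Averaging over $u\in[0,h]$ proves the second.

(ii) Let $\mathcal I(t)=\mathbb E|S_t(X_t)|^2\le d/\sigma_0^2$. For $t\le\tau$ we have $S_\tau(X_\tau)=e^{\tau-t}\mathbb E[S_t(X_t)\mid X_\tau]$. Hence

$$\mathbb E|S_t(X_t)-e^{t-\tau}S_\tau(X_\tau)|^2=\mathcal I(t)-e^{2(t-\tau)}\mathcal I(\tau),$$

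and $e^{-2t}\mathcal I(t)$ is nonincreasing. For $t\in[\tau_{k+1},\tau_k]$ it follows that

$$\mathbb E|S_t(X_t)-S_{\tau_k}(X_{\tau_k})|^2\le2\big(\mathcal I(\tau_{k+1})-\mathcal I(\tau_k)\big)+Chd.$$

The differences telescope. The linear part of the drift is handled by $\mathbb E|X_t-X_{\tau_k}|^2\lesssim hd+h^2M_2$.

(iii) Fix $(a,z)$ and put $x_t=e^{-t}a+\sigma_tz$ and $r=e^t\sigma_t$. The posterior at $x_t$ is proportional to $e^{-|Z'|^2/2}\mu(da')$, where $Z'=z+(a-a')/r$. Since $r\partial_rZ'=z-Z'$ and $d\log r/dt=\sigma_t^{-2}$,

$$\sigma_t^2\frac d{dt}\hat z_t(x_t)=z-\hat z_t+\operatorname{Cov}(Z',|Z'|^2)-A_tz .$$

Now draw $(a,z)\sim\mu\otimes\gamma_d$. The posterior variance $V$ of $|Z'|^2$ satisfies $\mathbb EV^2\le\mathbb E(|Z|^2-d)^4\lesssim d^2$, and

$$|\operatorname{Cov}(Z',|Z'|^2)|^2\le\|A_t\|V\le d\|A_t\|^2+V^2/d.$$

Splitting at $|z|^2=2d$ and using Hölder's inequality on the tail gives $\mathbb E|A_tz|^2\le2d\,\mathbb E\|A_t\|^2+Cd^3e^{-cd}$. Thus

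$$\mathbb E\Big|\frac d{dt}S_t(x_t)\Big|^2\lesssim d+d\,\mathbb E\|A_t\|^2.$$

By Cauchy–Schwarz and (i), the quantity in (iii) is $\lesssim h^2d^2T\lesssim hdT$. ∎

## B Proofs for the Main Theorems

In the constructions we specify $\delta_\tau$ at finitely many times $\tau$. We then set $\delta_t=\sum_\tau\zeta_\tau(t)\delta_\tau$, where the smooth bumps $\zeta_\tau\in[0,1]$ have disjoint supports and equal $1$ near $\tau$. Each constructed field has at most linear growth and bounded derivatives of the positive orders in question. Its squared norms under $p_t$ are therefore continuous in $t$. With narrow bumps, strict accuracy bounds at the specified times extend to all times, and $\partial_t\delta_t=0$ at every query time.

### B.1 Proof of Theorem 3.1

**Step 1: truncation.** Let $\pi_R:\mathbb R^d\to\mathbb R^d$ be smooth, bounded, $1$-Lipschitz and equal to the identity on $[-R,R]^d$. At each query time put $\bar S_\tau=S_\tau\circ\pi_R$. This field is bounded and $L$-Lipschitz. By dominated convergence, we may fix $R$ so that its score and Jacobian errors are below $\epsilon_s/4$ and $\epsilon_J/4$.

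**Step 2: rounding.** Take $n=2$ and $\varrho_k^2=c_1\min\{1,\eta_k^2\epsilon_J^2\}$, with $c_1\le1/64$. Let $\Psi_k$ be the periodic map equal to $-w\,\xi(|w|/\varrho_k)$ on the cell centered at $0$. By scaling, $\int\|\nabla\Psi_k\|^2=C_0\varrho_k^2$ for an absolute constant $C_0$.

Put $u_k(x)=\Pi(x+\eta_k\bar S_{\tau_{k,1}}(x))$. Since $\eta_kL\le1/2$, this is the projection of a $\frac32$-Lipschitz diffeomorphism. Define $s^\ell$ by adding to $\bar S$, at each time $\tau_{k,1}$, the field

$$\frac\ell{\eta_k}\,\Pi^\top\Psi_k\big(u_k(x)/\ell\big).$$

This field is uniformly $O(\ell)$. By Lemma A.1(i), the limit superior of its mean squared Jacobian as $\ell\to0$ is at most $9C_0\varrho_k^2/(4\eta_k^2)$. Fix the absolute constant $c_1$ so that this is below $\epsilon_J^2/16$.

Run the sampler with $s^\ell$. Let $E$ be the event that $u_k(x_k)/\ell$ is within $\varrho_k$ of $\mathbb Z^2$ for some $k$. For such a $k$,

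$$\frac{\Pi y_{k,2}}{\alpha_{k,2}\,\ell}=\frac{u_k(x_k)}\ell+\Psi_k\Big(\frac{u_k(x_k)}\ell\Big)\in\mathbb Z^2. \tag{4}$$

Since $\bar S$ is Lipschitz, induction over the stages shows that the transition means for $s^\ell$ and $\bar S$ differ uniformly by $O(\ell)$. The transitions are nondegenerate Gaussians, so the laws of $(x_0,\dots,x_{N-1})$ converge in total variation. Under $\bar S$, the vector $(u_k(x_k))_{k<N}$ has a density on $\mathbb R^{2N}$. Lemma A.1(i) therefore gives

$$\lim_{\ell\to0}\mathbb P(E)=1-\prod_k(1-\pi\varrho_k^2)\ge1-\exp\Big(-\pi\sum_k\varrho_k^2\Big).$$

Fix $\ell$ so small that $\mathbb P(E)>1-\exp(-\sum_k\varrho_k^2)$ and the added errors are below $\epsilon_s/4$ and $\epsilon_J/4$.

**Step 3: ejection.** Take $\chi_\nu$ from Lemma A.2 with $m=1$. For each $k$, add at time $\tau_{k,2}$ the field

$$K\,\chi_\nu\big(\Pi y/(\alpha_{k,2}\ell)\big)\,\mathbf i.$$

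Call the result $s^{K,\nu}$. For fixed $K$, both added errors tend to zero as $\nu\to\infty$, by Lemma A.1(ii).

Define $s^{K,\infty}$ by replacing $\chi_\nu$ with the indicator of $\mathbb Z^2$. At each point, $s^{K,\nu}=s^{K,\infty}$ for all large $\nu$. Use the same $x_0,z_0,\dots,z_{N-1}$ in all runs. Each trajectory for $s^{K,\nu}$ then equals the one for $s^{K,\infty}$ for all large $\nu$.

Consider the run with $s^{K,\infty}$. Almost surely no first-stage query activates an indicator, because each $x_k$ has a density. On $E$, some query does activate one: otherwise this run would coincide with the $s^\ell$ run, contradicting (4). Almost surely that query has weight $b_{k,j}>0$.

Unroll (2). The field $s^\ell$ is bounded, all $\alpha_k$ are positive, and all activated terms point along $\mathbf i$. So, almost surely on $E$,

$$x_N^{(1)}\ge c'K-Y,$$

where $c'>0$ and the finite random variable $Y$ do not depend on $K$.

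Let $F_K=\{x^{(1)}>\sqrt K\}$. Taking first $K$ and then $\nu$ large, we obtain $\hat q(F_K)\ge\mathbb P(E)-o(1)$ and $p_0(F_K)=o(1)$, within the error budgets. Finally,

$$\mathrm{TV}\ge\hat q(F_K)-p_0(F_K),\qquad H^2\ge\Big(\sqrt{\hat q(F_K)}-\sqrt{p_0(F_K)}\Big)^2.$$

The theorem follows with $c=c_1$. ∎

### B.2 Proof of Theorem 3.2

We may assume $hd\le c(\sigma_0)$, since otherwise the bound follows from $H^2\le2$. By data processing and the triangle inequality, it suffices to treat RK-2 started from $p_T$. Put

$$\varepsilon_k=\mathbb E_{p_{\tau_k}}|\delta_{\tau_k}|^2,\qquad J_k=\mathbb E_{p_{\tau_k}}\|\nabla s_{\tau_k}\|^2,\qquad\Delta_k=h\varepsilon_k+h^2(d+J_k)+h^3M_2.$$

Lemma A.7(i) gives

$$\sum_{k=0}^N\Delta_k\lesssim\mathcal B:=T\epsilon_s^2+hT(d+\epsilon_J^2)+h^2TM_2.$$

**Step 1: the predictor.** Fix $k<N$. Write $\tau=\tau_k$ and $\tau'=\tau_{k+1}$, with corresponding noise scales $\sigma,\sigma'$. Put $Z=Z_\tau$, $X=X_\tau$, $X'=X_k'$ and $Y=X+hf_k(X)$. Note that $X'\sim p_{\tau'}$. Conditionally on $a$, we have $Y=X'+\sigma'v(Z)$, where

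$$\sigma'v(z)=(1+h-e^h)e^{-\tau}a+\big((1+h)\sigma-\sigma'\big)z+2h\,s_\tau(e^{-\tau}a+\sigma z).$$

Consequently,

$$|v|^2\lesssim h^4|a|^2+h^2\big(|Z|^2+|\hat z_\tau|^2+|\delta_\tau(X)|^2\big),\qquad\|\nabla v\|^2\lesssim h^2\big(d+\|\nabla s_\tau(X)\|^2\big).$$

Let $G_k$ be the event that $Z$ lies in the set given by Lemma A.5 for $v$, and that all of

$$h^3|a|^2,\qquad h|Z|^2,\qquad h|\hat z_\tau|^2,\qquad h|\delta_\tau(X)|^2$$

are at most $1$. These four conditions fail with probabilities at most $h^3M_2$, $8dh^2$, $8dh^2$ and $h\varepsilon_k$. The middle two bounds use $\mathbb E(|Z|^2-d)^2=2d$ and Jensen's inequality. Thus $\mathbb P(G_k^c)\lesssim\Delta_k$, and $|v|^2\lesssim h$ on $G_k$.

Given $a$, apply Lemma A.4 to $F(z)=s_{\tau'}(e^{-\tau'}a+\sigma'z)$, and then Lemma A.5 with $\phi=g^2$. Averaging over $a$ gives

$$\mathbb E\big[|s_{\tau'}(Y)-s_{\tau'}(X')|^21_{G_k}\big]\lesssim h\,\mathbb E\big[\big(g(Z)^2+g(Z+v(Z))^2\big)1_{G_k}\big]\lesssim hJ_{k+1}. \tag{5}$$

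**Step 2: the drift.** Let $\bar f=\frac12(f_k(X)+f_{k+1}(Y))$, which is a function of $X$. Then

$$\bar f-f_\tau^*(X)=\tfrac12(Y-X)+\delta_\tau(X)+\delta_{\tau'}(X')+\big[s_{\tau'}(Y)-s_{\tau'}(X')\big]+\big[S_{\tau'}(X')-S_\tau(X)\big].$$

Since $\mathbb E|Y-X|^2\lesssim h^2(M_2+d+\varepsilon_k)$, (5) yields

$$h\,\mathbb E\big[|\bar f-f^*_\tau(X)|^21_{G_k}\big]\lesssim\Delta_k+\Delta_{k+1}+h\,\mathbb E|S_{\tau'}(X')-S_\tau(X)|^2. \tag{6}$$

**Step 3: summation.** The RK-2 transition is the time-$h$ law of a diffusion with constant drift $\bar f$. Girsanov's entropy inequality bounds the KL divergence from the exact reverse transition to it:

$$D_k\le\frac12\int_{\tau'}^\tau\mathbb E\big[|f_t^*(X_t)-f^*_\tau(X)|^2\,\big|\,X\big]dt+\frac h2|\bar f-f^*_\tau(X)|^2 .$$

Bound $\min\{1,\sum D_k\}$ by $1$ on $\bigcup_kG_k^c$, and by the sum elsewhere. Then (6) and Lemma A.7(ii)–(iii) give $\mathbb E\min\{1,\sum D_k\}\lesssim\mathcal B$. Lemma A.6 and data processing complete the proof. ∎

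### B.3 Proof of Corollary 3.3

For RK-2, apply Theorems 3.1 and 3.2 with $L=\sigma_0=1$, $M_2=d$ and $p_T=\gamma_d$. For SDE-DPM-2, it suffices to show that

$$H^2(p_0,\hat q)\lesssim T\epsilon_s^2+dh^4\log^2(eN). \tag{7}$$

We may assume that $\sqrt d\,h^2\log(eN)$ is below a small constant.

With the exact score $-x$, each coordinate satisfies, for $k\ge1$,

$$x_{k+1}=(2-e^h-b)x_k+bx_{k-1}+\sqrt{e^{2h}-1}\,z_k.$$

Since $b=h+O(h^2)$, this recursion has stationary variance

$$\frac{(1-b)(1+e^h)}{(1+b)(3-e^h-2b)}=1+O(h^2)$$

and stationary lag-one covariance $1-h+O(h^2)$. The covariance matrix of $(x_1,x_0)$ is within $O(h^2)$ of the stationary one. The companion matrix is nonnegative with row sums at most $1$, so the largest absolute entry of this difference never increases. Hence $x_k\sim\mathcal N(0,v_kI)$ with $v_k=1+O(h^2)$ uniformly in $k$. The exact-score output therefore has $H^2\lesssim dh^4$.

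Writing $x_k=\sqrt{v_k}Z$, the log density ratio of its law to $\gamma_d$ is $\frac12(v_k-1)(|Z|^2-d)+O(dh^4)$. This exceeds $1$ with probability at most $2\exp(-c/(\sqrt d\,h^2))$.

Apply Lemma A.6 to the exact-score and estimated-score runs. Here

$$D_k\lesssim h\big(|\delta_{\tau_k}(x_k)|^2+|\delta_{\tau_{k-1}}(x_{k-1})|^2\big),$$

with no second term when $k=0$. Splitting according to whether all density ratios are at most $e$, the squared Hellinger distance between the runs is

$$\lesssim T\epsilon_s^2+N\exp\big(-c/(\sqrt d\,h^2)\big)\lesssim T\epsilon_s^2+dh^4.$$

This proves (7). ∎

### B.4 Proof of Theorem 3.4

**Common construction.** Take $n=4m$, with $m=1$ in part (a), and put $\eta=2h/(1+h)$. We change the score only at times $h$ and $0$. Let

$$\bar\chi_\nu(w)=\sum_{I\subset\{1,\dots,n\},\ |I|=2m}\chi_\nu(w_I).$$

This function is nonnegative and is at least $1$ on $\Sigma$. For a scale $\ell$ chosen below, set

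$$s_0(y)=S_0(y)-K\,\bar\chi_\nu\big(\Pi y/((1+h)\ell)\big)\,\mathbf i .$$

We choose $\nu$ last. By Lemmas A.1(ii) and A.2, this makes $\delta_0$ as small as we wish in $W^{m,2}(p_0)$.

In both parts, $S_0(y)=-y+D\,w_0(y)\,\mathbf i$ with $0\le w_0\le1$, where $D=0$ in part (a). Write $x=x_{N-1}$ and $y=(1+h)(x+\eta s_h(x))$. The law of $x$ is a convolution with $\mathcal N(0,2hI)$ and does not depend on $K$ or $\nu$. By (1), $x_N=\bar x+\sqrt{2h}\,z_{N-1}$, where

$$\bar x=\big(1-\tfrac{h^2}2\big)x+h(1-h)s_h(x)+h\big(Dw_0-K\bar\chi_\nu\big)\mathbf i. \tag{8}$$

Suppose that, for some $r$ and some $\omega>0$,

$$\mathbb P(\bar x^{(1)}>r)\le e^{-\omega^2/(4h)}. \tag{9}$$

Then $\hat q(x^{(1)}>r+\omega)\le2e^{-\omega^2/(4h)}$. Let $P=p_0(x^{(1)}>r+\omega)$. Data processing and $(1-P)\log(1-P)\ge-P$ give

$$\mathrm{KL}(p_0\|\hat q)\ge P\Big(\frac{\omega^2}{4h}-\log\frac{2e}P\Big). \tag{10}$$

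**Part (a).** Put $\beta=T\epsilon_0^2$. Choose $R$ with $\gamma_d(x^{(1)}>R)=c_2\beta$, where $c_2$ is a small absolute constant. If the constant $c$ in the theorem is small enough, then $4\le R^2\le4\log(1/\beta)$ and $hR^2\le1$.

Let $\psi\in[0,1]$ be smooth, equal to $0$ on $(-\infty,R]$ and to $1$ on $[R+1/R,\infty)$. Define

$$s_h(x)=-x+\frac\ell\eta\,\psi(x^{(1)})\,\Pi^\top\Phi_\rho(w),\qquad w=(1-\eta)\Pi x/\ell .$$

Where $\psi=1$ and $w\notin B_\rho$, we have $\Pi y/((1+h)\ell)=w+\Phi_\rho(w)\in\Sigma$, so $\bar\chi_\nu\ge1$. Also, (8) gives

$$\bar x^{(1)}\le\max\{x^{(1)},0\}+\ell-hK\bar\chi_\nu.$$

For $\ell\le\min\{1/R,(1-\eta)\sqrt{2h}\}$, Lemma A.1(ii) therefore yields

$$\mathbb P(\bar x^{(1)}>R+2/R)\le\mathbb P(w\in B_\rho)+\mathbb P(x^{(1)}>hK)\le64\rho+\mathbb P(x^{(1)}>hK).$$

Fix $\rho$ with $64\rho\le\frac12e^{-1/(4hR^2)}$. For each such $\ell$, a large $K$ gives (9) with $r=R+2/R$ and $\omega=1/R$. Gaussian tail estimates give $P\asymp\beta$. By the restriction on $h$, (10) is at least

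$$\frac P{8hR^2}\gtrsim\frac{N\epsilon_0^2}{\log(1/\beta)}.$$

It remains to check accuracy. Only $k=1$ contributes to (3). Given $X_h$, the increment $X_t-X_h$ has mean $(e^{t-h}-1)X_h$ and covariance at most $2hI$. The field $\delta_h$ depends only on $\Pi x$. Thus the left side of (3) is at most

$$\frac{2h}T\,\mathbb E_{\gamma_d}\Big[|\delta_h|^2+\big(2h+h^2|\Pi x|^2\big)\|\nabla\delta_h\|^2\Big].$$

By Lemmas A.1(i) and A.3, its limit superior as $\ell\to0$ is at most $C(1+hR^2)c_2\beta/T$, with $C$ independent of $\rho$. This is below $\epsilon_0^2/2$ for small $c_2$. The same expression bounds the contribution of time $h$ to $\epsilon_s^2+h\epsilon_J^2$. Choosing $\ell$, $K$ and $\nu$ in that order proves (a).

**Part (b).** For large $D$, take

$$p_0=(1-D^{-2})\gamma_d+D^{-2}\mathcal N(D\mathbf i,I),$$

so that $M_2=d+1$. With $D_t=e^{-t}D$, the score is $S_t(x)=-x+D_tw_t(x)\mathbf i$, where

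$$\frac{w_t}{1-w_t}=\frac{\exp(D_tx^{(1)}-D_t^2/2)}{D^2-1}.$$

On $\{x^{(1)}\ge0.6D\}$ we have $1-w_h\le D^2e^{-0.09D^2}$, and the $i$-th derivative of $w_h$ is $O(D^i(1-w_h))$ for $1\le i\le m$. For large $D$, two facts therefore hold on this set:

- $p_h\le2D^{-2}\mathcal N(D_h\mathbf i,I)$ as densities.
- The field $S_h+x-D_h\mathbf i$ and its first $m$ derivatives are bounded by $1$.

Take $\ell=1$ and $\psi(x)=1-\xi(1+x^{(1)}-0.6D)$, and define

$$s_h=(1-\psi)S_h+\eta^{-1}\psi\,\Pi^\top\Phi_\rho(\Pi x).$$

The two facts, together with Lemmas A.1(ii) and A.3, give

$$\sum_{i=0}^m\mathbb E_{p_h}\|\nabla^i\delta_h\|^2\le C(m,d,h)\,D^{-2},$$

uniformly in $\rho$. This is below $\epsilon^2/2$ for large $D$.

Since $h\le1/10$, (8) gives

$$\bar x^{(1)}\le\max\{x^{(1)},0\}+0.2D+1-hK\bar\chi_\nu.$$

For $D\ge20$, the right side is at most $0.9D$ when $x^{(1)}\le0.6D+1$. If instead $x^{(1)}>0.6D+1$ and $\Pi x\notin B_\rho$, then $\Pi y/(1+h)\in\Sigma$, so $\bar\chi_\nu\ge1$. Hence

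$$\mathbb P(\bar x^{(1)}>0.9D)\le C(m,h)\rho+\mathbb P(x^{(1)}>hK).$$

With $D$ fixed, choose $\rho$ small and then $K$ large to obtain (9) with $r=0.9D$ and $\omega=0.1D$. Now $P\ge1/(2D^2)$, and for large $D$, (10) gives

$$\mathrm{KL}(p_0\|\hat q)\ge\frac1{2D^2}\Big(\frac{D^2}{400h}-\log(4eD^2)\Big)\ge\frac1{1000\,h}=\frac N{1000\,T}.\qquad∎$$
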